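# Unstable Corrections of Stable Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many unstable parameters can be fitted on top of a stable learning algorithm, using the same $n$ examples. If a score of stability $\beta$ is corrected by an arbitrarily chosen element of a $d$-dimensional linear space, the risk deviance at margin $\gamma$ is at most of order $\sqrt{d/n}+\theta\ln(e+1/\theta)$, where $\theta=\beta\sqrt d/\gamma$. For $n$ polynomial in $d$ this is optimal apart from the logarithm. The critical number of parameters is therefore $\min\{n,\gamma^2/\beta^2\}$, whereas covering arguments stop at $\min\{n,\gamma/\beta\}$. We also find the exact stability constant of the Hilbert space component of a semiparametric support vector machine.

**Keywords** Stability · Generalization · Graphical learning algorithms

## 1 Introduction

Hush, Scovel and Steinwart (2007) extend the theory of Bousquet and Elisseeff (2002) to algorithms whose output has a stable and an unstable component. They freeze the unstable component, apply a stability bound, and take a union bound over a net. The stability bound has since been sharpened (Feldman and Vondrák 2019; Bousquet et al. 2020) and is now optimal (Nguyen-Cung and Nguyen 2026a, 2026b; Dewasurendra 2026). With it, their argument allows an algorithm of stability $\beta$ roughly $1/\beta$ unstable parameters.

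However, in the support vector machine (SVM) with offset, and in the construction of their Remark 2.5, all admissible outputs share the *same* stable component. We ask how many unstable parameters such an algorithm can carry, and show that the answer is $1/\beta^2$, or $n$ if that is smaller. We then determine which unpenalized terms leave the shared component of an SVM stable at the usual rate. Section 2 states the results and Sect. 3 proves them.

## 2 Results

Let $P$ be a probability measure on $Z:=X\times\{-1,1\}$ and let $T=(z_1,\dots,z_n)$, $z_i=(x_i,y_i)$, be an i.i.d. sample. Put $\phi(t):=\min\{1,\max\{0,1-t\}\}$. For $\gamma>0$ the $\gamma$-clipped loss is $L_\gamma(f,z):=\phi(yf(x)/\gamma)$, and the risk deviance of $f:X\to\mathbb R$ is
$$\operatorname{dev}_T(f):=\mathbb E_{z\sim P}L_\gamma(f,z)-\frac1n\sum_{i=1}^nL_\gamma(f,z_i).$$
All maps are assumed jointly measurable. We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable and $C$ for universal constants, which may change from line to line.

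A graphical learning algorithm in the sense of Hush et al. (2007) has an unstable space $\mathcal U$, here a set of functions on $X$, and a learning algorithm $T\mapsto A^u_T$ for each $u\in\mathcal U$. It selects some $\hat u_T\in\mathcal U$ and outputs $\hat A_T=\hat u_T+A_T^{\hat u_T}$. Nothing is assumed about the selection. We study the case in which the graph is horizontal.

**Definition 2.1** A graphical learning algorithm is *flat* if $A^u_T=s_T$ does not depend on $u$. We call $s$ its *score*, and say that $s$ has *stability* $\beta>0$ if $\|s_T-s_{T'}\|_\infty\le\beta$ whenever $T,T'\in Z^n$ differ in one entry.

Classification stability $\beta/2$ in the leave-one-out sense of Bousquet and Elisseeff implies stability $\beta$.

**Example 2.2** Run any stable algorithm to obtain $s_T$. Then, on the same sample, tune a separate threshold for each of $d$ subpopulations, or add a linear combination of $d$ fixed features. The result is flat whatever criterion is used in the second step, including the empirical classification error.

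Our main theorem bounds the deviance of all flat algorithms with a given score at once. Neither the score nor the correction needs to be bounded.

**Theorem 2.3** *Let $\mathcal U$ be a linear space of functions of dimension at most $d$, where $d\ge1$, and let $s$ have stability $\beta$. For $p\ge2$ put $\theta:=\beta\gamma^{-1}\sqrt{p(d+p)}$. Then*
$$\Big\|\sup_{u\in\mathcal U}|\operatorname{dev}_T(u+s_T)|\Big\|_p\le C\left(\sqrt{\frac{d+p}{n}}+\theta\ln\Big(e+\frac1\theta\Big)\right).\tag{1}$$
*In particular, with probability at least $1-e^{-p}$ the supremum is at most $e$ times the right-hand side.*

One might hope that the two components simply add their costs, giving $\beta/\gamma+\sqrt{d/n}$. The next theorem shows that the product $\beta\sqrt d$ does occur.

**Theorem 2.4** *Let $d\ge4$, $a\ge1$, $2\le n\le d^a$ and $\beta,\gamma>0$. There are a finite set $X$, a measure $P$, and a flat algorithm with a score of stability $\beta$ and a linear unstable space of dimension at most $d$, such that with probability at least $3/4$*
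$$\operatorname{dev}_T(\hat A_T)\ge\frac34\min\Big\{1,\frac{\beta\sqrt d}{36a\gamma}\Big\}.$$
*There is also such an example with $s=0$ and $\mathbb E\operatorname{dev}_T(\hat A_T)\ge\frac14\min\{1,\sqrt{d/n}\}$.*

The logarithm in (1) depends only on $\theta$, so it does not affect the point at which overfitting begins. Let $\Delta(n,d,\beta,\gamma)$ be the supremum of $\mathbb E|\operatorname{dev}_T(\hat A_T)|$ over all $X$, all $P$, and all flat algorithms with a score of stability $\beta$ and a linear unstable space of dimension at most $d$.

**Corollary 2.5** *Suppose that $\beta_n/\gamma_n\le n^{-c}$ for some $c>0$. Then*
$$\Delta(n,d_n,\beta_n,\gamma_n)\to0\quad\text{if and only if}\quad d_n=o\big(\min\{n,\gamma_n^2/\beta_n^2\}\big).$$

**Remark 2.6** To compare (1) with earlier bounds, set $\gamma=1$, fix the confidence level, restrict $u$ to a bounded set and ignore logarithms. Theorem 2.6 of Hush et al. (2007) then gives $\beta\sqrt{nd}+\sqrt{d/n}$. Inserting the optimal tail bound $C(\beta\ln(1/\delta)+\sqrt{\ln(1/\delta)/n})$ of Nguyen-Cung and Nguyen (2026a) into their Theorem 2.4 gives $\beta d+\sqrt{d/n}$. At $\beta=n^{-1/2}$ the first bound is vacuous and the second requires $d=o(\sqrt n)$, while (1) tends to zero for every $d=o(n)$.

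Theorem 2 of Foster et al. (2019) also applies to the data-dependent class $\mathcal U+s_T$. Each of its bounds contains either $\beta\sqrt n$, or the diameter or cross-validation stability of the class. The last two are in general of order one here.

The square root law does not depend on linearity. It holds for any Lipschitz use of a stable score, or of a stable vector-valued representation, with dimension replaced by the mutual information $I(\cdot\,;\cdot)$. For a score that does not depend on the sample, the following theorem reduces, up to constants, to the bound of Russo and Zou (2016) and Xu and Raginsky (2017).

**Theorem 2.7** *Let $s_T$ take values in a separable Hilbert space $E$, with $\sup_x\|s_T(x)-s_{T'}(x)\|_E\le\beta$ whenever $T,T'$ differ in one entry. Let $\psi_j:Z\times E\to[0,1]$ be a countable family of functions which are $\gamma^{-1}$-Lipschitz in their second argument. Let $J$ be a random index which may depend on $T$ in any way, and put $g(z):=\psi_J(z,s_T(x))$. If $D\ge1+I(J;T)$ and $\theta:=\beta\gamma^{-1}\sqrt D$, then*
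$$\mathbb E\,\Big|\int g\,dP-\frac1n\sum_{i=1}^ng(z_i)\Big|\le C\left(\sqrt{\frac Dn}+\theta\sqrt{\ln\Big(e+\frac1\theta\Big)}\right).\tag{2}$$

**Remark 2.8** Consider a flat algorithm with an arbitrary unstable space, and let $J$ be the point of a $\gamma\epsilon$-net nearest to $\hat u_T$. Then $\mathbb E|\operatorname{dev}_T(\hat A_T)|$ is at most $2\epsilon$ plus the right-hand side of (2), with $D=1+\ln N(\mathcal U,\|\cdot\|_\infty,\gamma\epsilon)$ and $N$ the covering number.

Flatness cannot be dropped. We show in Sect. 3 that for $n\ge2$ and $\beta\le\gamma$ there is a graphical algorithm in which every $A^u$ has stability $\beta$ and $\ln|\mathcal U|\le C(\gamma/\beta)\ln n$, yet the deviance is at least $3/4$ with probability at least $3/4$.

We now turn to algorithms which train the two components jointly. Let $H$ be a reproducing kernel Hilbert space on $X$ with kernel $k$ and $K:=\sup_x\sqrt{k(x,x)}<\infty$. Let $\mathcal U$ be a linear space of functions of dimension $d\ge1$, and let $\lambda>0$. The semiparametric SVM (Smola et al. 1999) minimizes
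$$\lambda\|h\|_H^2+\frac1n\sum_{j=1}^n\max\{0,1-y_j(u+h)(x_j)\}\tag{3}$$
over $(u,h)\in\mathcal U\times H$. This reduces to a convex quadratic program which is bounded below, so minimizers exist. By strict convexity they all have the same component $h_T$, so the algorithm is flat with score $h_T$.

Stability for each fixed $u$ does not show that $h_T$ is stable, since a jump in $u$ may drag $h$ along. Let $h_{T,i}$ be the Hilbert space component obtained when the $i$-th summand is deleted from (3), keeping the factor $1/n$, and put
$$\eta_n:=\sup_{T\in Z^n}\max_i\|h_T-h_{T,i}\|_H .$$
A set $\Xi\subset X$ of $d$ points is *unisolvent* if every function $h$ agrees on $\Xi$ with exactly one element $\Pi_\Xi h$ of $\mathcal U$. Define the worst interpolation error
$$\kappa:=\sup\big\{\|h-\Pi_\Xi h\|_\infty:\ \|h\|_H\le1,\ \Xi\text{ unisolvent}\big\}\in[0,\infty].$$

**Theorem 2.9** *For every $\lambda>0$ we have*
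$$\eta_n\le\frac{\kappa}{2\lambda n}\quad\text{for all }n,\qquad\text{and}\qquad\lim_{n\to\infty}2\lambda n\,\eta_n=\kappa .$$
*Thus $\eta_n=O(1/n)$ if and only if $\kappa<\infty$. In that case Theorem 2.3 applies to the score $h_T$ with any positive $\beta\ge K\kappa/(\lambda n)$, however $u$ is finally chosen.*

**Example 2.10** (i) For the usual offset, $\mathcal U$ consists of the constants and $\kappa=\sup_{x,x'}\|k(x,\cdot)-k(x',\cdot)\|_H\le2K$.

(ii) Let $\mathcal U$ be the polynomials of degree less than $d$ on $[0,1]$. Suppose that $H\subset W^{d,1}[0,1]$ with $\int_0^1|h^{(d)}|\le M\|h\|_H$, as holds for smoothing splines of order $d$ and for Gaussian kernels. By Rolle's theorem, $h-\Pi_\Xi h$ and its first $d-1$ derivatives each have a zero. Integrating $d$ times gives $\kappa\le M$.

(iii) Let $\mathcal U$ be the affine functions on $[0,1]^2$, and suppose that $H$ contains a continuous function $h$ which is not affine. Choose interior points $x,x'$ whose midpoint $\bar x$ satisfies $2h(\bar x)\ne h(x)+h(x')$. Let a third node tend to $\bar x$ from outside the line through $x$ and $x'$. The interpolants are unbounded, since any limit point would be an affine function agreeing with $h$ at $x,x'$ and $\bar x$. Hence $\kappa=\infty$.

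An unpenalized linear trend therefore preserves the rate $1/n$ in one variable and destroys it in two.

## 3 Proofs

For $B\subset\{1,\dots,n\}$ let $s^B$ be the function obtained from $s_T$ by integrating out the entries $z_i$, $i\in B$. Thus $s^\emptyset=s_T$. Let $z_0=(x_0,y_0)\sim P$ be independent of everything else, and write $Qf:=\int f\,dQ$.

Both upper bounds use the telescoping over dyadic blocks of Bousquet et al. (2020). The additional observation is that for a flat algorithm each increment has an envelope which does not depend on the unstable parameter. We first bound this envelope.

**Lemma 3.1** *Let $s$ have stability $\beta$, and let $B\subset B'$, $i\in B'\cup\{0\}$ and $p\ge2$. Then*
$$\|s^B(x_i)-s^{B'}(x_i)\|_p\le C\beta\sqrt{p|B'|}.$$
*For $p=2$ this also holds for the Hilbert space valued scores of Theorem 2.7.*

*Proof* Fix $x$ and the entries outside $B'$. Then $s^B(x)$ is a function of the entries in $B'\setminus B$, with mean $s^{B'}(x)$ and with differences bounded by $\beta$. McDiarmid's inequality gives the bound with $x$ in place of $x_i$. In the Hilbert space case we use instead that the martingale increments are orthogonal and have norm at most $\beta$.

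If $i\in B\cup\{0\}$, then $x_i$ is independent of $(s^B,s^{B'})$ and the claim follows by integration. If $i\in B'\setminus B$, we apply this case to $B\cup\{i\}$ and use $\|s^B-s^{B\cup\{i\}}\|_\infty\le\beta$. □

**Lemma 3.2** *Let $V\subset\mathbb R^m$ be a subspace of dimension at most $d$, let $b,b'\in\mathbb R^m$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. For $p\ge2$, with $|\cdot|_2$ the Euclidean norm,*
$$\Big\|\sup_{v\in V}\Big|\sum_i\sigma_i\phi(b_i+v_i)\Big|\Big\|_p\le C\sqrt{(d+p)m},\tag{4}$$
$$\Big\|\sup_{v\in V}\Big|\sum_i\sigma_i\big(\phi(b_i+v_i)-\phi(b'_i+v_i)\big)\Big|\Big\|_p\le C\sqrt{d+p}\;|b-b'|_2.\tag{5}$$

*Proof* Fix $c\in\mathbb R^m$. The sets $\{i:v_i\le c_i\}$, $v\in V$, form a class $\mathcal A$ of VC dimension at most $d$. Indeed, any $d+1$ indices support a nonzero vector $\omega$ orthogonal to $V$. If both $\{i:\omega_i>0\}$ and its complement were cut out of these indices, we would obtain $\langle\omega,c\rangle\ge0$ and $\langle\omega,c\rangle\le0$, with at least one inequality strict.

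Let $w\in\mathbb R^m$ and $0<\epsilon<1$. In the pseudometric $(\sum_{i\in A\triangle A'}w_i^2)^{1/2}$, the class $\mathcal A$ can be covered by $(C/\epsilon)^{Cd}$ balls of radius $\epsilon|w|_2$. Dudley's entropy bound then gives $\mathbb E\sup_{A\in\mathcal A}|\sum_{i\in A}\sigma_iw_i|\le C\sqrt d\,|w|_2$. These two steps are Theorem 2.6.4 and Corollary 2.2.8 of van der Vaart and Wellner (1996). Changing $\sigma_i$ changes the supremum by at most $2|w_i|$, so McDiarmid's inequality yields
$$\Big\|\sup_{v\in V}\Big|\sum_i\sigma_iw_i\mathbf 1[v_i\le c_i]\Big|\Big\|_p\le C\sqrt{d+p}\;|w|_2.\tag{6}$$
With $b^\tau:=\tau b+(1-\tau)b'$ we have
$$\phi(b_i+v_i)=\int_0^1\mathbf 1[v_i\le\tau-b_i]\,d\tau,$$
$$\phi(b_i+v_i)-\phi(b_i'+v_i)=(b_i-b_i')\int_0^1\big(\mathbf 1[v_i\le-b_i^\tau]-\mathbf 1[v_i\le1-b_i^\tau]\big)\,d\tau .$$
Both claims follow by moving the supremum and the norm inside the integrals and applying (6). □

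*Proof of Theorem 2.3* Dividing all functions by $\gamma$, we may take $\gamma=1$. Put $D:=d+p$. Since the deviance is at most one in absolute value, we may assume $\theta<1$ and $D<n$. Choose integers $0\le l_0\le l_1$ by
$$2^{l_0}\le D<2^{l_0+1},\qquad 2^{l_1}\le\min\{n,D/\theta^2\}<2^{l_1+1}.\tag{7}$$
Then
$$l_1-l_0\le C\ln(e+1/\theta),\qquad\sqrt{D/2^{l_1}}\le\sqrt2\big(\sqrt{D/n}+\theta\big).\tag{8}$$

For $l\le l_1$ cut $\{1,\dots,n\}$ into consecutive blocks of length $2^l$, the last one possibly shorter. There are at most $2n/2^l$ blocks at level $l$, and the partitions are nested. Let $B_l(i)$ be the block containing $i$, and write $L(f)$ for the function $z\mapsto\phi(yf(x))$. We have
$$n\operatorname{dev}_T(u+s_T)=\sum_{i=1}^n(P-\delta_{z_i})L(u+s_T).$$
In the $i$-th summand we substitute
$$\begin{aligned}L(u+s_T)={}&\big[L(u+s_T)-L(u+s^{B_{l_0}(i)})\big]\\&+\sum_{l=l_0}^{l_1-1}\big[L(u+s^{B_l(i)})-L(u+s^{B_{l+1}(i)})\big]+L(u+s^{B_{l_1}(i)}).\end{aligned}\tag{9}$$

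For every $u$, the contribution of the first bracket is at most
$$\sum_i(P+\delta_{z_i})\big|s_T-s^{B_{l_0}(i)}\big|$$
in absolute value. By Jensen's inequality and Lemma 3.1, this has $L_p$ norm at most $Cn\beta\sqrt{p2^{l_0}}\le Cn\theta$.

Next let $B$ be a block of level $l\in[l_0,l_1)$ and let $B'$ be the block of level $l+1$ containing it. Put
$$W_B:=\sup_{u\in\mathcal U}\Big|\sum_{i\in B}(P-\delta_{z_i})\big[L(u+s^B)-L(u+s^{B'})\big]\Big|.$$
Conditionally on the entries outside $B$, the functions $s^B$ and $s^{B'}$ are fixed and the $z_i$, $i\in B$, are i.i.d. We may therefore symmetrize (van der Vaart and Wellner 1996, Lemma 2.3.1). Given the sample, we then apply (5) with
$$V=\{(y_iu(x_i))_{i\in B}:u\in\mathcal U\},\qquad b_i=y_is^B(x_i),\qquad b_i'=y_is^{B'}(x_i).$$
Together with the triangle inequality in $L_{p/2}$ and Lemma 3.1, this gives
$$\|W_B\|_p\le C\sqrt D\Big(\sum_{i\in B}\|s^B(x_i)-s^{B'}(x_i)\|_p^2\Big)^{1/2}\le C\sqrt D\,\beta\sqrt p\;2^l=C\theta2^l.$$
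Summing over the blocks, each level contributes at most $Cn\theta$.

For the last term of (9) the same argument, with (4) in place of (5), gives $C\sqrt{D2^{l_1}}$ per block and $Cn\sqrt{D/2^{l_1}}$ in total. We conclude that
$$\Big\|\sup_u|\operatorname{dev}_T(u+s_T)|\Big\|_p\le C\Big((1+l_1-l_0)\theta+\sqrt{D/2^{l_1}}\Big),$$
and (8) gives (1). The last assertion is Markov's inequality. □

*Proof of Theorem 2.4* We write a memorizing rule as the sum of a stable score and a function from a small linear space. This requires an entrywise approximation of an identity matrix by a matrix of low rank (see Alon 2009), for which we use the polynomial construction of DeVore (2007).

By Bertrand's postulate there is a prime $q$ with $\sqrt d/2<q\le\sqrt d$. In particular $d\le q^4$. Put $r:=\lceil8a\rceil\le9a$ and let $X$ be the set of formal polynomials of degree at most $r$ over $\mathbb F_q$. Then
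$$|X|=q^{r+1}\ge2d^{2a}\ge2n^2.$$
Let $P$ be uniform on $Z$, and let $\mathcal U$ be the span of the $q^2\le d$ functions $x\mapsto\mathbf 1[x(t)=v]$, where $t,v\in\mathbb F_q$. Define
$$G(x,x'):=\frac1q\,\big|\{t\in\mathbb F_q:x(t)=x'(t)\}\big|.$$
Then $G(x,\cdot)\in\mathcal U$ and $G(x,x)=1$. Since a nonzero polynomial of degree at most $r$ has at most $r$ roots, we have $\|\mathbf 1_{\{x\}}-G(x,\cdot)\|_\infty\le r/q$.

Put $c:=\beta q/(2r)\ge\beta\sqrt d/(36a)$ and
$$s_T:=c\sum_{i=1}^ny_i\big(\mathbf 1_{\{x_i\}}-G(x_i,\cdot)\big),\qquad\hat u_T:=c\sum_{i=1}^ny_iG(x_i,\cdot).$$
Each example contributes a function of supremum norm at most $\beta/2$ to $s_T$, so $s$ has stability $\beta$. The output is $\hat A_T=cM_T$, where $M_T:=\sum_iy_i\mathbf 1_{\{x_i\}}$.

With probability at least $1-n^2/(2|X|)\ge3/4$ the $x_i$ are distinct. The loss then equals $1-\min\{1,c/\gamma\}$ at the $n$ training examples and equals $1$ elsewhere in $Z$. Hence
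$$\operatorname{dev}_T(\hat A_T)=\Big(1-\frac n{2|X|}\Big)\min\{1,c/\gamma\}\ge\frac34\min\{1,c/\gamma\},\tag{10}$$
which is the first claim.

The second claim is classical. Take $|X|=\min\{d,n\}$, $P$ uniform on $Z$, and $\mathcal U=\mathbb R^X$. Let $\hat u_T(x)=\gamma$ if $M_T(x)\ge0$, and $\hat u_T(x)=-\gamma$ otherwise. The deviance is $\sum_x|M_T(x)|/(2n)$. With $\mu:=n/|X|\ge1$ we have $\mathbb EM_T(x)^2=\mu$ and $\mathbb EM_T(x)^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|M_T(x)|\ge\sqrt\mu/2$, and the claim follows. □

*Proof of Corollary 2.5* Sufficiency is Theorem 2.3 with $p=2$. Conversely, suppose that $d_n\ge c'\min\{n,\gamma_n^2/\beta_n^2\}$ along a subsequence, with $c'>0$. There $d_n\ge c'n^{\min\{1,2c\}}$, so eventually $d_n\ge4$ and $n\le d_n^a$ for a fixed $a$. The larger of the two lower bounds in Theorem 2.4 then stays away from zero. □

*Proof of Theorem 2.7* Again we may take $\gamma=1$, $\theta<1$ and $D<n$. We choose $l_0,l_1$ by (7), so that (8) holds. Adjoin to $J$ the sign of the deviance, and replace $\psi_J$ by $1-\psi_J$ when this sign is negative. This adds at most $\ln2$ to the mutual information. It therefore suffices to bound the expectation without absolute values, assuming $I(J;T)\le D$.

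We first show that the scales share a single information budget. This use of the chain rule parallels the area theorem of coding theory (Ashikhmin et al. 2004), and conditioning on a random subsample also appears in Negrea et al. (2019).

Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$, independent of $(T,J)$, and put $\zeta:=z_{\pi(1)}$. For $1\le m\le n$ let $\mathcal G_m$ be the $\sigma$-algebra generated by $\pi$, $J$ and $(z_{\pi(r)})_{r>m}$. Let $\nu_m$ be the conditional law of $\zeta$ given $\mathcal G_m$. It exists by Bayes' formula, since $J$ is discrete. Put
$$\iota_m:=\mathbb E\operatorname{KL}(\nu_m\|P)=I(\zeta;\mathcal G_m).$$
The sequence $\iota_m$ is nonincreasing because the $\mathcal G_m$ decrease. The examples are independent, and the law of $\pi$ is unchanged when $\pi(1)$ and $\pi(m)$ are exchanged. Hence
$$\iota_m=I\big(z_{\pi(m)};J\,\big|\,\pi,(z_{\pi(r)})_{r>m}\big).$$
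The chain rule gives $\sum_m\iota_m=I(J;T)\le D$, and monotonicity then yields
$$m\iota_m\le D,\qquad\sum_{l=0}^{l_1}2^l\iota_{2^l}\le2D.\tag{11}$$

For a bounded random function $f$ on $Z$ put $\Lambda(f):=\mathbb E[f(z_0)-f(\zeta)]$. The quantity to be bounded is $\Lambda(g)$. For any probability measure $\nu$, the Cauchy–Schwarz inequality and the bound $\int(\sqrt{d\nu}-\sqrt{dP})^2\le\operatorname{KL}(\nu\|P)$ give
$$|(P-\nu)f|^2\le2\operatorname{KL}(\nu\|P)\,(Pf^2+\nu f^2).$$
If $f$ is $\mathcal G_m$-measurable then $\Lambda(f)=\mathbb E(P-\nu_m)f$. A second application of Cauchy–Schwarz shows that
$$|\Lambda(f)|^2\le2\iota_m\big(\mathbb Ef(z_0)^2+\mathbb Ef(\zeta)^2\big).\tag{12}$$

Let $B_l:=\{\pi(1),\dots,\pi(2^l)\}$ and $g_l(z):=\psi_J(z,s^{B_l}(x))$. Both $g_l$ and $g_{l+1}$ are $\mathcal G_{2^l}$-measurable. Moreover
$$|g_l(z)-g_{l+1}(z)|\le\|s^{B_l}(x)-s^{B_{l+1}}(x)\|_E,$$
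and the right-hand side does not involve $J$. The analogous bound holds for $g-g_{l_0}$. We apply Lemma 3.1 conditionally on $\pi$, and use (11) and (12), to obtain
$$|\Lambda(g-g_{l_0})|\le C\theta,\qquad|\Lambda(g_l-g_{l+1})|\le C\beta\sqrt{2^l\iota_{2^l}},\qquad|\Lambda(g_{l_1})|\le2\sqrt{D/2^{l_1}}.$$
By Cauchy–Schwarz and (11), the middle terms for $l_0\le l<l_1$ sum to at most $C\beta\sqrt{D(l_1-l_0)}=C\theta\sqrt{l_1-l_0}$. Now (8) gives (2). □

*Proof of Remark 2.8* Only the counterexample needs proof. Let $|X|=2n^2$, let $P$ be uniform on $Z$, and put $m:=\lceil\gamma/\beta\rceil$. Write $\rho$ for the Hamming distance on $Z^n$. A ball of radius $2m$ has at most $(4n^3)^{2m}$ points. We can therefore colour $Z^n$ greedily with that many colours so that distinct samples of the same colour are more than $2m$ apart. Identify the colours with distinct constant functions $u$, and define $A^u$ by
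$$u+A^u_T:=\sum_{T'\text{ of colour }u}\max\{0,\gamma-\beta\rho(T,T')\}\operatorname{sign}(M_{T'}),$$
where $\operatorname{sign}0=0$. For two neighbouring samples at most one $T'$ contributes to either sum, so $A^u$ has stability $\beta$. Selecting the colour of $T$ produces the output $\gamma\operatorname{sign}(M_T)$. When the $x_i$ are distinct, (10) applies with $c=\gamma$. □

*Proof of Theorem 2.9* Put $\ell_j(t):=\max\{0,1-y_jt\}$ and
$$\mathcal N:=\Big\{\alpha\in\mathbb R^n:\sum_j\alpha_ju(x_j)=0\text{ for all }u\in\mathcal U\Big\}.$$
Since (3) is convex and continuous, a pair $(u,h)$ with $f=u+h$ is optimal if and only if there is a vector $\alpha$ with
$$\alpha\in\mathcal N,\qquad\alpha_j\in\partial\ell_j(f(x_j))\ \text{ for all }j,\qquad2\lambda n\,h=-\sum_j\alpha_jk(x_j,\cdot).\tag{13}$$
Let $f',h',\alpha'$ be the corresponding objects for the problem without the $i$-th summand, with $\alpha_i'=0$. Put $w:=\alpha-\alpha'\in\mathcal N$ and $v:=h-h'$. Then $|w_i|\le1$. Monotonicity of subdifferentials gives $w_j(f-f')(x_j)\ge0$ for $j\ne i$.

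A nonzero vector of a subspace is called elementary if its support is minimal. By a theorem of Rockafellar (1969), $w$ is a finite sum $\sum_te^t$ of elementary vectors of $\mathcal N$ such that $e^t_jw_j>0$ whenever $e^t_j\ne0$. Such decompositions are a standard tool in the sensitivity analysis of network flows (Granot and Veinott 1985). From (13),
$$2\lambda n\|v\|_H^2=-\sum_t\sum_je^t_jv(x_j).\tag{14}$$

If $e^t_i=0$ then, because $e^t\in\mathcal N$,
$$\sum_je^t_jv(x_j)=\sum_je_j^t(f-f')(x_j)\ge0.$$
If $e^t_i\ne0$, minimality of the support shows that the evaluations at the other support points are linearly independent on $\mathcal U$. Point evaluations span the dual of $\mathcal U$, so these points lie in a unisolvent set $\Xi$. Consequently
$$\Big|\sum_je_j^tv(x_j)\Big|=\Big|\sum_je_j^t(v-\Pi_\Xi v)(x_j)\Big|=|e^t_i|\,|(v-\Pi_\Xi v)(x_i)|\le|e_i^t|\,\kappa\|v\|_H .$$
Since $\sum_t|e_i^t|=|w_i|\le1$, (14) gives $2\lambda n\|v\|_H\le\kappa$. This proves the upper bound. If $T,T'$ differ only in entry $i$, then $h_{T,i}=h_{T',i}$, so $\|h_T-h_{T'}\|_\infty\le2K\eta_n\le K\kappa/(\lambda n)$.

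For the limit, fix a unisolvent set $\Xi=\{\xi_1,\dots,\xi_d\}$ and a point $\xi_0\in X$. Write $(\Pi_\Xi h)(\xi_0)=\sum_{j=1}^dc_jh(\xi_j)$ and put
$$g:=k(\xi_0,\cdot)-\sum_{j=1}^dc_jk(\xi_j,\cdot).$$
Then $\kappa$ is the supremum of $\|g\|_H$ over all such choices. Let $u_0\in\mathcal U$ equal $1$ on $\Xi$, and choose a label $y$ with $yu_0(\xi_0)\le0$. Take an integer $m\ge\max_j|c_j|$ and any $n>\max\{3md,\|g\|_H^2/(2\lambda)\}$.

Let the first $n-1$ entries of $T$ consist of $m$ negative and at least $2m$ positive examples at each $\xi_j$, $1\le j\le d$, and let $z_n=(\xi_0,y)$. The total loss of the group at $\xi_j$, as a function of $f(\xi_j)$, has a subdifferential containing $[-m,m]$ at the value $1$. Hence $(u_0,0)$ is optimal when the last summand is deleted, and $h_{T,n}=0$.

Now put $h:=yg/(2\lambda n)$ and $f:=u_0-\Pi_\Xi h+h$. Then $f=1$ on $\Xi$ and $yf(\xi_0)\le\|g\|_H^2/(2\lambda n)<1$. Thus (13) holds with $\alpha_n=-y$ and with multipliers summing to $yc_j$ over the group at $\xi_j$. Therefore $h_T=h$, and $2\lambda n\eta_n\ge\|g\|_H$ for all large $n$. Taking the supremum over $\Xi$ and $\xi_0$ completes the proof. □

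## 4 Discussion

Each increment in (9) involves two fluctuations: that of the score when part of the sample is integrated out, and that of an empirical average. A union bound over the unstable space pays the square root of its entropy for each of them, and Remark 2.8 shows that for general graphical algorithms this cost is real. For a flat algorithm the first fluctuation is the same for every value of the unstable parameter, so the square root is paid only once.

Corollary 2.5 identifies the critical dimension exactly, but we have not determined whether the logarithms in (1) and (2) are necessary. The lower bound of Theorem 2.4 also weakens when $n$ is superpolynomial in $d$, and it does not address the dependence on the confidence level. Finally, that lower bound concerns stability in the supremum norm. Theorem 2.9 supplies the stronger argument stability of Liu et al. (2017), so for SVMs with $\kappa<\infty$ we claim sharpness of the stability constant but not of the resulting deviance bound.
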